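# A Likelihood Ratio Proof of Sure Screening for the Sparse MLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature screening is useful only if the influential features survive it. Xu and Chen (2014) established this sure screening property for the sparsity-restricted maximum likelihood estimator (SMLE) in ultra-high-dimensional generalized linear models. Their proof combines a quoted tail inequality with a union bound over all under-fitted models. In this paper, we give a short and self-contained proof. If the SMLE loses a feature, then the likelihood of the true parameter can be greatly increased by moving a single coordinate a fixed distance. There are only $2p$ such moves, and each has a likelihood ratio of mean one, so Markov's inequality finishes the argument. No submodel is fitted, no moment generating function is computed, and no concentration lemma is needed. The proof covers the original theorem in full, under a weaker rate condition, and applies unchanged to concave log-likelihoods of dependent data.

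**Keywords:** Sure screening property; Likelihood ratio; Markov's inequality; Best subset selection; Ultra-high dimensionality

## 1. INTRODUCTION

In genomic and financial studies, the number of candidate features $p$ can exceed the sample size $n$ by orders of magnitude. A common response is to cut the candidates down to a short list before any careful modeling. A feature dropped at this stage cannot be recovered later, so the list should contain every influential feature with probability tending to one. Fan and Lv (2008) call this the sure screening property and establish it for a ranking by marginal correlations.

To account for joint effects, Xu and Chen (2014) maximize the likelihood over coefficient vectors with at most $k$ non-zero entries. Their main result, Theorem 2 of that paper, is that this sparse MLE (SMLE) has the sure screening property in generalized linear models (GLMs). They prove it by comparing under-fitted with over-fitted models, using a tail inequality from Chen and Chen (2012). Yang et al. (2016) carry the method to Cox's model, and Diao et al. (2024) to distributed data. For linear models, Xiong (2014) and Guo et al. (2020) show that sure screening extends to subsets that fit at least as well as the true one.

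A shorter route can be assembled from the literature on estimation error. Under restricted strong convexity, the error of a sparse estimator is controlled by the largest component of the score (Chi (2009), Negahban et al. (2012), Jain et al. (2014)). That component is then bounded by a concentration argument, which Loh and Wainwright (2015) give for GLMs. A small error rules out the loss of a large coefficient; see Yuan and Li (2020) for support recovery along these lines. This is the simplest earlier route known to us, and we call it the error-bound route.

In this paper, we remove the separate concentration argument. We show deterministically that a screening failure forces one of $2p$ fixed parameter values to have a very large likelihood ratio against the truth. The only distributional fact then needed is that a density integrates to one.

The ingredients have precedents. We keep the concavity step used by Xu and Chen (2014), and the inequality behind Theorem 3 of Jain et al. (2014). Turning a large partial derivative into a gain along one coordinate is standard in greedy optimization (Shalev-Shwartz et al. (2010)). Applying Markov's inequality to a fixed list of likelihood ratios is familiar from Barron and Cover (1991). The related fact that bounded curvature of a log-density makes its score sub-Gaussian appears in Negrea (2022) and Altschuler and Chewi (2024). Our contribution is to combine these ideas into a direct proof of the screening theorem.

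Section 2 describes the model and the estimator. Section 3 states the screening theorem and an extension, and Section 4 compares the proofs. We conclude in Section 5 and give the complete arguments in the Appendix.

## 2. MODEL SETTING AND THE SPARSE MLE

We treat the feature vectors $\boldsymbol{x}_1,\dots,\boldsymbol{x}_n\in\mathbb{R}^p$ as fixed. The responses $y_1,\dots,y_n$ are independent, and $y_i$ has density $f(y;\boldsymbol{x}_i^T\boldsymbol{\beta}^*)$ with respect to a $\sigma$-finite measure $\nu$, where

$$f(y;\theta)=\exp\{\theta y-b(\theta)+c(y)\}.\tag{1}$$

The natural parameter space $\Theta$ is an interval, on which $b$ is convex. Following Xu and Chen (2014), we assume that $b$ is twice continuously differentiable and that every $\boldsymbol{x}_i^T\boldsymbol{\beta}^*$ lies in a fixed compact set $\bar\Theta\subset\Theta$.

Up to a term free of $\boldsymbol{\beta}$, the log-likelihood is

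$$\ell_n(\boldsymbol{\beta})=\sum_{i=1}^n\{y_i\boldsymbol{x}_i^T\boldsymbol{\beta}-b(\boldsymbol{x}_i^T\boldsymbol{\beta})\}.\tag{2}$$

It is concave on the convex set $\mathcal{B}=\{\boldsymbol{\beta}:\boldsymbol{x}_i^T\boldsymbol{\beta}\in\Theta\text{ for all }i\}$. Its gradient and negative Hessian are

$$S_n(\boldsymbol{\beta})=\sum_{i=1}^n\{y_i-b'(\boldsymbol{x}_i^T\boldsymbol{\beta})\}\boldsymbol{x}_i,\qquad H_n(\boldsymbol{\beta})=\sum_{i=1}^n b''(\boldsymbol{x}_i^T\boldsymbol{\beta})\boldsymbol{x}_i\boldsymbol{x}_i^T.$$

Write $\operatorname{supp}(\boldsymbol{\beta})=\{j:\beta_j\neq0\}$, and let $\|\boldsymbol{\beta}\|_0$ be the size of this set. The true model is $s^*=\operatorname{supp}(\boldsymbol{\beta}^*)$, of size $q$. The SMLE and its screened model are

$$\hat{\boldsymbol{\beta}}_{[k]}\in\arg\max\{\ell_n(\boldsymbol{\beta}):\boldsymbol{\beta}\in\mathcal{B},\ \|\boldsymbol{\beta}\|_0\le k\},\qquad \hat s=\operatorname{supp}(\hat{\boldsymbol{\beta}}_{[k]}).\tag{3}$$

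We call $\boldsymbol{\beta}\in\mathcal{B}$ a *competitor* if $\|\boldsymbol{\beta}\|_0\le k$ and $\ell_n(\boldsymbol{\beta})\ge\ell_n(\boldsymbol{\beta}^*)$. When $q\le k$, every solution of (3) is a competitor. This remains true if the search is confined to vectors with all $\boldsymbol{x}_i^T\boldsymbol{\beta}\in\bar\Theta$.

## 3. SURE SCREENING OF SMLE

The quantities $p$, $q$, $k$ and $\boldsymbol{\beta}^*$ may change with $n$. The conditions of Xu and Chen (2014) are as follows, with T3 and T4 required for all large $n$.

**T1** For some $m\in[0,1)$, $\log p=O(n^m)$.

**T2** For some $w_1,w_2>0$ and $\tau_1,\tau_2\ge0$,
$$\min_{j\in s^*}|\beta_j^*|\ge w_1n^{-\tau_1},\qquad q<k\le w_2n^{\tau_2}.$$

**T3** For some $c_1,\delta_1>0$, the following holds whenever $s\supset s^*$ has at most $2k$ elements. At every $\boldsymbol{\beta}$ supported in $s$ with $\|\boldsymbol{\beta}-\boldsymbol{\beta}^*\|_2\le\delta_1$, the $s\times s$ block of $n^{-1}H_n(\boldsymbol{\beta})$ has smallest eigenvalue at least $c_1$.

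**T4** For some $c_2,c_3>0$ and all $i,j$,
$$|x_{ij}|\le c_2,\qquad \frac{x_{ij}^2}{\sum_{h=1}^n x_{hj}^2\,b''(\boldsymbol{x}_h^T\boldsymbol{\beta}^*)}\le\frac{c_3}{n}.$$

By T2, a vector that omits a true feature is far from $\boldsymbol{\beta}^*$. Condition T3 bounds the curvature of $\ell_n$ from below in sparse directions. Since it evaluates $H_n$, the vectors it mentions lie in $\mathcal{B}$. The first part of T4 bounds the curvature from above along each coordinate axis. The second part will not be used.

**Theorem 1.** *Suppose that model (1) satisfies T1–T3 and $|x_{ij}|\le c_2$, with*

$$2\tau_1+\tau_2<1-m.\tag{4}$$

*Then there is a constant $c_0>0$ such that, for all large $n$, with probability at least*

$$1-2p\exp(-c_0n^{1-2\tau_1-\tau_2}),$$

*the maximum in (3) is attained and the support of every competitor contains $s^*$. In particular,*

$$P(s^*\subset\hat s)\to1\quad\text{as }n\to\infty.$$

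Theorem 2 of Xu and Chen (2014) asserts this limit under T1–T4 and $\tau_1+\tau_2<(1-m)/2$. Since $\tau_2\ge0$, their rate condition implies (4), so their theorem is a special case. For given $m$ and $\tau_1$, condition (4) doubles the admissible range of $\tau_2$. The error-bound route also yields this rate, and we do not claim it as new.

The proof uses concavity and two consequences of Taylor's formula. Put

$$L(\boldsymbol{u})=\ell_n(\boldsymbol{\beta}^*+\boldsymbol{u})-\ell_n(\boldsymbol{\beta}^*),\qquad \boldsymbol{S}=S_n(\boldsymbol{\beta}^*).$$

We show in the Appendix that there are constants $\delta>0$ and $M\ge c_1$ such that, for $\|\boldsymbol{u}\|_2\le\delta$,

$$L(\boldsymbol{u})\le\boldsymbol{u}^T\boldsymbol{S}-\tfrac12c_1n\|\boldsymbol{u}\|_2^2\qquad\text{if }|\operatorname{supp}(\boldsymbol{u})\cup s^*|\le2k,\tag{5}$$

$$L(\boldsymbol{u})\ge\boldsymbol{u}^T\boldsymbol{S}-\tfrac12Mn\|\boldsymbol{u}\|_2^2\qquad\text{if }\|\boldsymbol{u}\|_0=1.\tag{6}$$

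Beyond these inequalities, the argument uses neither independence nor the form (1). It therefore also proves the following result.

**Theorem 2.** *Let $\ell_n(\boldsymbol{\beta})$ be the log-likelihood of any family of positive joint densities indexed by a convex set $\mathcal{B}\subset\mathbb{R}^p$, with true value $\boldsymbol{\beta}^*$ and $\|\boldsymbol{\beta}^*\|_0\le k$. Fix $\delta>0$ and $M\ge c_1>0$, and suppose that $\mathcal{B}$ contains the points $\boldsymbol{\beta}^*+\boldsymbol{u}$ occurring in (5) and (6). Let $G$ be an event on which $\ell_n$ is concave and (5) and (6) hold for some data-dependent vector $\boldsymbol{S}$. Then, for $0<r\le\delta$,*

$$P\big(G\text{ occurs and some competitor has }\|\boldsymbol{\beta}-\boldsymbol{\beta}^*\|_2\ge r\big)\le2p\exp\Big(-\frac{c_1^2nr^2}{16Mk}\Big).$$

As an example, consider a logistic time series in which $\boldsymbol{x}_i$ is a function of $y_1,\dots,y_{i-1}$ with $|x_{ij}|\le c_2$. The log-likelihood is still (2). Since $b''\le1/4$, inequality (6) always holds with $M=\max(c_1,c_2^2/4)$. Under T1, T2 and (4), sure screening thus follows as soon as T3 holds with probability tending to one.

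## 4. COMPARISON WITH EARLIER PROOFS

All three arguments use concavity and Taylor's formula. Table 1 lists what else they need.

**Table 1.** Ingredients of the three proofs.

| | Xu and Chen (2014) | Error-bound route | This paper |
|---|---|---|---|
| Comparison of fitted submodels | Yes | No | No |
| Objects counted | Up to $p^k$ models | $2p$ score tails | $2p$ likelihood ratios |
| Separate tail bound for the score | Quoted lemma, applied after standardizing | Moment generating function of each summand, product, Chernoff bound | None |
| Facts used in the probability step | Independence, form (1), T4 | Independence, form (1), bounded design | Densities integrate to one |

Relative to the original proof, both the quoted lemma and the enumeration of models disappear. Relative to the error-bound route the saving is smaller: the deterministic beginning is shared, and the concentration argument is replaced by an application of (6) and Markov's inequality.

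These last two arguments are closely related. In model (1), with $\boldsymbol{e}_j$ the $j$th coordinate vector, $\exp\{L(t\boldsymbol{e}_j)\}$ equals $e^{tS_j}/E(e^{tS_j})$. Our Markov step is thus the bound of Chernoff (1952) written as a change of measure. In this form, the identity never has to be derived, and the score never has to be split into independent summands. For the same reason, the proof survives in the setting of Theorem 2, where the identity can fail.

## 5. SUMMARY AND CONCLUSIONS

We proved the sure screening theorem of Xu and Chen (2014) by reducing every screening failure to a large likelihood ratio at one of $2p$ fixed points. The argument gives an explicit failure probability, dispenses with the second part of T4, and extends to dependent data.

We have not revisited the theorems of that paper on iterative hard-thresholding. Theorem 1 does, however, cover the output of any algorithm that returns at most $k$ non-zero coefficients with a likelihood no smaller than that of $\boldsymbol{\beta}^*$.

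## APPENDIX: PROOFS

### Proof of Theorem 1 (Sure screening of SMLE)

Take $n$ large enough for the conditions to apply.

*Step 1: the two Taylor bounds.* Since $b''$ is continuous and $\bar\Theta$ is compact, there are $\epsilon,\sigma>0$ such that $b''\le\sigma^2$ at all points of $\Theta$ within distance $\epsilon$ of $\bar\Theta$. Put $\delta=\min(\delta_1,\epsilon/c_2)$ and $M=\max(c_1,c_2^2\sigma^2)$. For $\boldsymbol{u}$ as in (5) or (6), T3 places $\boldsymbol{\beta}^*+\boldsymbol{u}$ in $\mathcal{B}$, and

$$L(\boldsymbol{u})=\boldsymbol{u}^T\boldsymbol{S}-\tfrac12\boldsymbol{u}^TH_n(\boldsymbol{\beta}^*+\alpha\boldsymbol{u})\boldsymbol{u}\qquad\text{for some }\alpha\in(0,1).$$

Condition T3 now gives (5). If $\|\boldsymbol{u}\|_0=1$, then $|\boldsymbol{x}_i^T\boldsymbol{u}|\le c_2\|\boldsymbol{u}\|_2\le\epsilon$ for every $i$. The quadratic form is then at most $n\sigma^2c_2^2\|\boldsymbol{u}\|_2^2$, which gives (6).

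*Step 2: a distant competitor forces a large likelihood ratio.* Fix $0<r\le\delta$, and define the non-random step length and set of moves

$$t=\frac{c_1r}{M\sqrt{8k}}\le\delta,\qquad V=\{\pm t\boldsymbol{e}_1,\dots,\pm t\boldsymbol{e}_p\}.$$

Suppose that a competitor $\boldsymbol{\beta}$ has $\|\boldsymbol{\beta}-\boldsymbol{\beta}^*\|_2\ge r$. Let $\boldsymbol{\beta}^*+\boldsymbol{u}$ be the point on the segment from $\boldsymbol{\beta}^*$ to $\boldsymbol{\beta}$ with $\|\boldsymbol{u}\|_2=r$. Concavity gives $L(\boldsymbol{u})\ge0$. Also $|\operatorname{supp}(\boldsymbol{u})\cup s^*|\le2k$, so (5) and the Cauchy–Schwarz inequality give

$$0\le L(\boldsymbol{u})\le\sqrt{2k}\,r\|\boldsymbol{S}\|_\infty-\tfrac12c_1nr^2.$$

Hence $\|\boldsymbol{S}\|_\infty\ge Mnt$. Choose $\boldsymbol{v}\in V$ with $\boldsymbol{v}^T\boldsymbol{S}=t\|\boldsymbol{S}\|_\infty$. By (6),

$$L(\boldsymbol{v})\ge t\|\boldsymbol{S}\|_\infty-\tfrac12Mnt^2\ge\tfrac12Mnt^2.$$

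*Step 3: large likelihood ratios are rare.* For each fixed $\boldsymbol{v}\in V$, the variable $e^{L(\boldsymbol{v})}$ is the joint density at $\boldsymbol{\beta}^*+\boldsymbol{v}$ divided by the true joint density, so its mean is one. By Markov's inequality,

$$P\Big\{\max_{\boldsymbol{v}\in V}L(\boldsymbol{v})\ge\tfrac12Mnt^2\Big\}\le2p\,e^{-Mnt^2/2}=2p\exp\Big(-\frac{c_1^2nr^2}{16Mk}\Big).\tag{7}$$

*Conclusion.* Take $r=wn^{-\tau_1}$ with $w=\min(\delta,w_1)$. Outside the event in (7), Step 2 and T2 show that every competitor satisfies

$$\|\boldsymbol{\beta}-\boldsymbol{\beta}^*\|_2<r\le\min_{j\in s^*}|\beta_j^*|,$$

so its support contains $s^*$. The maximum in (3) is then attained, because all competitors lie in the compact set $\{\boldsymbol{\beta}:\|\boldsymbol{\beta}\|_0\le k,\ \|\boldsymbol{\beta}-\boldsymbol{\beta}^*\|_2\le r\}\subset\mathcal{B}$.

By T2, the bound in (7) is at most $2p\exp(-c_0n^{1-2\tau_1-\tau_2})$ with $c_0=c_1^2w^2/(16Mw_2)$. This tends to zero by T1 and (4). ∎

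### Proof of Theorem 2 (General concave likelihoods)

Step 2 uses only concavity, (5), (6) and $\|\boldsymbol{\beta}^*\|_0\le k$, so it applies at every sample point of $G$. The event in the theorem is therefore contained in the event in (7). Step 3 holds for any family of positive joint densities and gives the stated bound. ∎
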